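\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\esc}{esc}
\DeclareMathOperator{\Var}{Var}

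\title{Sharp Rank Lifting from Dense Hyperplane Arrangements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random hidden layer \emph{lifts the rank} of $m$ inputs if its feature matrix $\sigma(XR)$ has rank $m$. For inputs separated by an angle $\theta$, Gaussian weights $R$, and a positively homogeneous nonpolynomial activation $\sigma$, Becchetti, Russo and Skorupinski showed that $8\pi m/\theta$ neurons suffice. We determine the worst-case width, including its leading constant. As $m\to\infty$, uniformly in $\theta$, it equals
\[
 (1+o(1))\,\frac{m}{\Pb\bigl(|\zeta|\le\theta\sqrt{\log m}\bigr)},\qquad \zeta\sim\mathcal N(0,1).
\]
In particular, $(1+o(1))m$ neurons suffice for every fixed $\theta$, and indeed whenever $\theta\gg1/\sqrt{\log m}$. Homogeneity is not needed: for unit inputs we obtain the corresponding formula for every nonpolynomial activation with finitely many polynomial pieces. The proof removes almost all short linear dependencies modulo the current column span, and then couples two Gaussian weights across a bounded, nonzero number of hyperplanes. For homogeneous activations we also bound the width needed by an individual dataset in terms of the largest ratio of nullity to diameter among its subsets. This bound is tight up to logarithmic factors for every dataset without nearly antipodal points.
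\end{abstract}

\section{Introduction}\label{sec:intro}

Random-feature models \cite{RR07} and extreme learning machines \cite{HZS06} draw a hidden layer once and train only a linear readout. Such a model can fit every labeling of $m$ data points exactly when its feature matrix has rank $m$. This takes at least $m$ neurons. We ask how many more are needed because the neurons are chosen without looking at the data.

Let $U\in\R^{m\times d}$ have unit rows $u_1^\top,\dots,u_m^\top$, with all pairwise angles in $[\theta,\pi-\theta]$. Let $R\in\R^{d\times n}$ have independent standard Gaussian entries, and apply an activation $\sigma$ entrywise to $UR$. Drago et al.\ \cite{DBC26} called the event $\rank\sigma(UR)=m$ \emph{rank lifting} and studied it for the sign activation. Becchetti, Russo and Skorupinski \cite[Theorem 3.1]{BRS26} proved that, for every positively homogeneous nonpolynomial $\sigma$, it has probability at least $1-\delta$ once
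\begin{equation}\label{eq:brs}
 n\ge\frac{8\pi}{\theta}\max\Bigl\{m,\,4\log\frac1\delta\Bigr\}.
\end{equation}
They also showed that a term of order $\theta^{-1}\log(1/\delta)$ is necessary for sign and ReLU. The main term was thus located between $m$ and $8\pi m/\theta$.

\subsection{Our Contributions and Techniques}

\begin{question}[Worst-Case Rank Lifting]
Let $n^*_\sigma(m,\theta)$ be the least width that lifts the rank of every such dataset, in every dimension, with probability at least $1/2$. What is $n^*_\sigma(m,\theta)$, and when is it close to $m$?
\end{question}

Our main result gives its exact asymptotics.

\begin{theorem}[Thm.\ \ref{thm:main} informal]
Let $\sigma$ be piecewise polynomial with a finite nonempty set $\B$ of breakpoints, and let $\zeta\sim\mathcal N(0,1)$. As $m\to\infty$, uniformly in $\theta\in(0,\pi/2]$,
\[
 n^*_\sigma(m,\theta)=(1+o(1))\,\frac{m}{\Pb\bigl(\dist(\zeta,\B)\le\theta\sqrt{\log m}\bigr)}.
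\]
\end{theorem}

All activations treated in \cite{BRS26} have $\B=\{0\}$. For them the formula reads
\[
 n^*_\sigma(m,\theta)\sim
 \begin{cases}
 m&\text{if }\theta\sqrt{\log m}\to\infty,\\[2pt]
 m/\Pb(|\zeta|\le t)&\text{if }\theta\sqrt{\log m}\to t\in(0,\infty),\\[2pt]
 \sqrt{\pi/2}\;m/(\theta\sqrt{\log m})&\text{if }\theta\sqrt{\log m}\to0.
 \end{cases}
\]
For fixed separation, the factor $8\pi/\theta$ in \eqref{eq:brs} therefore becomes $1+o(1)$. The theorem also covers hard tanh, ReLU6, hard swish and finite quantizers, and its upper bound extends to analytic pieces, as in ELU and SELU. Confidence $1-\delta$ costs an additive $O(\theta^{-1}\log(1/\delta))$, as before.

The minimum angle can be a poor summary of a particular dataset, which leads to a second question.

\begin{question}[Instance-Wise Rank Lifting]
Which feature of a given dataset determines the width it needs?
\end{question}

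\begin{theorem}[Thm.\ \ref{thm:instance} informal]
Let $\sigma$ be nonpolynomial and positively homogeneous of degree $q$, and let
\[
 \Lambda=\max_{S\subseteq[m],\,|S|\ge2}\frac{|S|-\dim\Span\{u_i^{\otimes q}:i\in S\}}{\diam S}.
\]
Width $O(m+\Lambda\log^3m)$ suffices. If no two points are nearly antipodal, width $\Omega(m+\Lambda/\sqrt{\log m})$ is necessary.
\end{theorem}

One always has $\Lambda=O(m/\theta)$, but $\Lambda$ can be far smaller. A single pair at angle $\theta$ in an otherwise well-separated dataset gives $\Lambda\asymp m+1/\theta$ for sign and $\Lambda=O(m)$ for ReLU.

\paragraph{Proof overview: worst-case rank lifting.}
As in \cite{BRS26}, we bound the probability that a new column leaves the span $V$ of the previous ones. The weights that fail to do so form a union of chambers of a hyperplane arrangement, which we call null. The argument of \cite{BRS26} uses only that null chambers are never adjacent. This cannot give an escape probability above $1/2$, since half of the orthants are pairwise nonadjacent.

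We exploit the large codimension of $V$. The hyperplanes separating two null chambers yield a linear dependency in $\R^m/V$. After a slight enlargement of $V$, every short dependency contains a pair from a sparse list. We then construct two conditionally independent Gaussian weights that are separated by a nonempty set of boundedly many hyperplanes containing no listed pair. These weights cannot both be null, so each is null with small probability. The distance between them is tuned to the local density of the arrangement, and most of the work goes into showing that this density is stable under zooming in. The construction works wherever the arrangement is dense. A Gaussian comparison argument shows that the dense region has at least the measure it has for a regular simplex of side $\theta$, up to a factor $1-o(1)$.

\paragraph{Proof overview: instance-wise rank lifting.}
We move the weight along a random great circle. Between two visits to null chambers it must cross a dependent set of data points. A greedy basis centered at one crossed point bounds how quickly such dependencies can accumulate, and hence bounds from below the time spent outside null chambers.

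\subsection{Related Work}

\paragraph{Rank lifting and kernel eigenvalues.}
The chamber viewpoint is due to \cite{DBC26}. From \cite{BRS26} we take the sequential exposure of columns, the comparison of analytic formulas across a facet, and the use of coupled Gaussian weights. Lemma~\ref{lem:facets} is a weighted variant of their escape lemma. Panigrahi, Shetty and Goyal \cite{PSG20} and Song \cite{Son26} bound kernel eigenvalues through the near-orthogonality of high-degree Hermite components, which we use in Lemma~\ref{lem:ridge}. Song also places a code in a small spherical cap to obtain an extremal kernel. Our hard dataset has the same shape.

\paragraph{Tools from other areas.}
The random sampling in Lemma~\ref{lem:regular} follows the lower bound of Katz and Trevisan for locally decodable codes \cite{KT00}. We use a bound of Kelley and Meka on derivatives of Gaussian polynomials \cite{KM22}, which builds on work of Kane \cite{Kan14}. Revealing a Gaussian vector along a Brownian path is the simplest case of stochastic localization \cite{Eld13}. Conditioning to reduce average correlations, as in Lemma~\ref{lem:fill}, is familiar from \cite{BRS11}, and random great circles are used in \cite{Kan11} to bound noise sensitivity.

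\section{Setup and Assumptions}\label{sec:setup}

\paragraph{Projective separation.}
Let $\theta_{ij}$ be the angle between $u_i$ and $u_j$.

\begin{assumption}\label{as:sep}
We have $m\ge2$, the $u_i$ are unit vectors, and $\theta\le\theta_{ij}\le\pi-\theta$ for all $i\ne j$, where $0<\theta\le\pi/2$.
\end{assumption}

Balls and diameters of data points refer to the projective metric $\Delta(u,v)=\min\{\|u-v\|,\|u+v\|\}$. Writing $\Delta_{ij}=\Delta(u_i,u_j)$, we have $\Delta_{ij}\ge2\sin(\theta/2)$ and $\Delta_{ij}/\sqrt2\le\sin\theta_{ij}\le\Delta_{ij}$.

\paragraph{Activation functions.}
We work with the following class.

\begin{assumption}\label{as:act}
There is a finite nonempty set $\B\subset\R$ such that, on each component of $\R\setminus\B$, $\sigma$ agrees with a function that is real analytic on all of $\R$. These functions are the \emph{pieces} of $\sigma$, and consecutive pieces are distinct.
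\end{assumption}

We call $\sigma$ \emph{homogeneous of degree $q\in\mathbb Z_{\ge0}$} if $\sigma(t)=c_\pm t^q$ for $\pm t>0$, with $c_+\ne c_-$. This is the class studied in \cite{BRS26}. For it, rescaling an input by a positive factor only rescales a row of the feature matrix, so our results apply to any data matrix $X$ whose normalized rows satisfy Assumption~\ref{as:sep}.

We write $L=\log m$. The positive constants $c,C$ depend only on $\B$ and may change from line to line. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$. They may also depend on parameters declared fixed, but never on $d$, $\theta$, the data or a subspace. Put
\[
 \psi(x)=\Pb\bigl(\dist(\zeta,\B)\le x\bigr),\qquad\zeta\sim\mathcal N(0,1).
\]
This function is Lipschitz and $x\psi'(x)$ is bounded. For $x\ge0$ and $0\le\eps\le1$ it satisfies
\begin{equation}\label{eq:psi}
 c\min\{x,1\}\le\psi(x)\le Cx,\qquad \psi((1+\eps)x)\le(1+C\eps)\psi(x).
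\end{equation}

\paragraph{Hyperplane arrangements and null chambers.}
For a subspace $V\subsetneq\R^m$ and $g\sim\mathcal N(0,I_d)$, let $\esc(V)=\Pb(\sigma(Ug)\notin V)$. Let $v_i$ be the image of the coordinate vector $e_i$ in $\R^m/V$, and let $S(V)=\{i:v_i\ne0\}$, so that $|S(V)|\ge\codim V$. The \emph{arrangement of $V$} consists of the hyperplanes
\[
 H_{i,b}=\{x:\ip{u_i}{x}=b\},\qquad i\in S(V),\ b\in\B .
\]
We call $i$ the \emph{index} of $H_{i,b}$. On each chamber, the map $x\mapsto\sum_i\sigma(\ip{u_i}{x})v_i$ is given by a formula that is analytic on $\R^d$. The chamber is \emph{null} if this formula vanishes identically. Otherwise its zero set has measure zero. Thus $1-\esc(V)$ is the Gaussian measure of the null chambers.

\begin{observation}\label{obs:null}
Suppose the hyperplanes separating two null chambers have distinct indices, forming a set $P$. Then $v_i\in\Span\{v_j:j\in P\setminus\{i\}\}$ for each $i\in P$. In particular, null chambers are never adjacent.
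\end{observation}

\begin{proof}
Subtracting the two formulas gives $\sum_{i\in P}f_i(\ip{u_i}{x})v_i=0$ on $\R^d$, where each $f_i$ is a difference of consecutive pieces. For almost every $x$, all the coefficients are nonzero.
\end{proof}

The following standard estimate, proved in Appendix~\ref{app:wait}, turns escape probabilities into widths.

\begin{observation}\label{obs:wait}
Suppose $\esc(V)\ge p_r>0$ whenever $\codim V=r$, for $1\le r\le m$, and let $\eps,\delta\in(0,1)$. Then $\Pb(\rank\sigma(UR)=m)\ge1-\delta$ provided that
\[
 n\ge\frac1{1-\eps}\sum_{r=1}^m\frac1{p_r}+\frac{\log(1/\delta)}{\eps\min_rp_r}.
\]
\end{observation}

\section{Worst-Case Rank Lifting}\label{sec:worst}

\begin{theorem}[Sharp rank lifting]\label{thm:main}
Let $\sigma$ satisfy Assumption~\ref{as:act}, let $\eta\in(0,1)$, and write $p=\psi(\theta\sqrt{\log m})$.
\begin{enumerate}
\item There are $m_0$ and $C_0$, depending only on $\eta$ and $\B$, such that for all $m\ge m_0$, all $U$ satisfying Assumption~\ref{as:sep} and all $\delta\in(0,1)$,
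\[
 n\ge(1+\eta)\frac mp+\frac{C_0}{\theta}\log\frac1\delta
 \quad\Longrightarrow\quad\Pb\bigl(\rank\sigma(UR)=m\bigr)\ge1-\delta.
\]
\item If the pieces of $\sigma$ are polynomials, there is $m_1=m_1(\eta,\sigma)$ such that for all $m\ge m_1$ and $\theta\in(0,\pi/2]$, some $U$ satisfying Assumption~\ref{as:sep} has
\[
 n\le(1-\eta)\frac mp\quad\Longrightarrow\quad\Pb\bigl(\rank\sigma(UR)=m\bigr)\le e^{-c\eta^2m}.
\]
\end{enumerate}
\end{theorem}

The upper bound rests on a sharp escape estimate for subspaces of large codimension.

\begin{proposition}[Sharp subspace escape]\label{prop:escape}
Fix $\eta\in(0,1)$ and $M>0$, and let $m$ be large. Suppose $\Delta_{ij}\ge\gamma$ for all $i\ne j$, where $0<\gamma\le M/\sqrt L$. Then every $V$ with $\codim V\ge m/L$ satisfies $\esc(V)\ge(1-\eta)\psi(\gamma\sqrt L)$.
\end{proposition}

We prove it in three stages. We first regularize $V$, then construct the coupling, and finally locate the region where the coupling applies.

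\subsection{Regularizing the Subspace}

\begin{lemma}[Isolated facets]\label{lem:facets}
Every $V\subsetneq\R^m$ satisfies, with $S=S(V)$,
\[
 \esc(V)\ge c\sum_{i\in S}\Bigl(1+\sum_{j\in S\setminus\{i\}}\Delta_{ij}^{-1}\Bigr)^{-1}.
\]
In particular, $\esc(V)\ge c\theta$.
\end{lemma}

\begin{proof}
Fix $b\in\B$, and let $\eps_i$ be the $i$-th summand times a small constant depending on $\B$. Write $g=y+tu_i$ with $y\in H_{i,b}$, so that $y$ and $t$ are independent. For $j\ne i$, the Gaussian variable $\ip{u_j}{y}$ has standard deviation $\sin\theta_{ij}\ge\Delta_{ij}/\sqrt2$. By a union bound, with probability at least $1/2$ the point $y$ is farther than $3\eps_i$ from every other hyperplane of the arrangement. Let $A_i$ be the event that this happens and $|t|<\eps_i$.

On $A_i$, the unique hyperplane nearest to $g$ is $H_{i,b}$, so these events are disjoint. For each admissible $y$, the ranges $-\eps_i<t<0$ and $0<t<\eps_i$ have probability at least $c\eps_i$ each and lie in adjacent chambers. One of these chambers is not null. Summing over $i$ gives the first bound. Each summand is at least $c\theta/|S|$, which gives the second.
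\end{proof}

\begin{lemma}[Regularization]\label{lem:regular}
Fix an integer $s\ge2$ and let $m$ be large. Suppose $\Delta_{ij}\ge\gamma$ for all $i\neq j$, with $0<\gamma\le1$. If $\codim V\ge m/L$ and $\esc(V)\le\psi(\gamma\sqrt L)$, there is a subspace $V'\supseteq V$ whose quotient vectors $v_i$ and support $S=S(V')$ satisfy:
\begin{enumerate}
\item[(a)] $|S|\ge m/(2L)$, and $\{u_i:i\in S\}$ is covered by at most $L^2$ closed balls of radius $2L^2\gamma$ centered at data points;
\item[(b)] each $i\in S$ has a list $N(i)\subseteq S\setminus\{i\}$ of size at most $L^{3s}$ that meets every $P\subseteq S\setminus\{i\}$ with $|P|\le s$ and $v_i\in\Span\{v_j:j\in P\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $i\in S(V)$ light if at most $m/L^2$ data points lie within distance $L^2\gamma$ of $u_i$. For such $i$ we have $1+\sum_{j\ne i}\Delta_{ij}^{-1}\le3m/(L^2\gamma)$. Since $\esc(V)\le C\gamma\sqrt L$, Lemma~\ref{lem:facets} allows at most $Cm/L^{3/2}$ light indices. Add their coordinate vectors to $V$, obtaining $V_1$. Among the points indexed by $S(V_1)$, take a maximal family with pairwise distances greater than $2L^2\gamma$. The balls of radius $L^2\gamma$ around its members are disjoint and each contains more than $m/L^2$ data points. So the family has at most $L^2$ members, and it provides the cover in (a).

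Let $\Omega\subseteq[m]$ contain each index independently with probability $L^{-2}$, and write $\R^\Omega=\Span\{e_j:j\in\Omega\}$. Starting from $W=V_1$, repeatedly add to $W$ any $e_i\notin W$ with
\[
 \Pb(e_i\notin W+\R^\Omega)\le1/m .
\]
Let $V'$ be the final subspace. There are at most $m$ steps, and each raises $\E\dim(W+\R^\Omega)$ by at most $1/m$. Therefore
\[
 \dim V'\le\E\dim(V'+\R^\Omega)\le\dim V_1+m/L^2+1 .
\]
This gives $\codim V'\ge m/(2L)$ and proves (a).

For $i\in S(V')$, take a maximal disjoint family of sets $P$ as in (b), say with $k$ members, and let $N(i)$ be its union. By maximality $N(i)$ meets every such $P$. If $\Omega$ contains a member of the family, then $e_i\in V'+\R^\Omega$. The process has stopped, so $(1-L^{-2s})^k>1/m$. Thus $|N(i)|\le sk\le sL^{2s+1}\le L^{3s}$.
\end{proof}

\subsection{Crossing a Bounded Number of Hyperplanes}

The next lemma says that a sum of bounded ridge functions rarely falls far below its conditional mean once most of the variance has been revealed. Its proof is in Appendix~\ref{app:ridge}.

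\begin{lemma}[Ridge sums after conditioning]\label{lem:ridge}
Let $m$ be large, and let $(a_i)$ be at most $m$ unit vectors with $\sin\angle(a_i,a_j)\ge L^{-13}$ for $i\ne j$. Let $X_1,X_2$ be independent Gaussian vectors with arbitrary means and covariances $s_1^2I,s_2^2I$, where $0<s_2^2\le L^{-200}(s_1^2+s_2^2)$. Let $W=\sum_if_i(\ip{a_i}{X_1+X_2})$ with measurable $f_i:\R\to[0,1]$. Then for every $t>0$,
\[
 \Pb\Bigl(W<\tfrac12\E[W\mid X_1]-t\sqrt{\E W}\Bigr)\le\frac{13}{t^2}+\frac2L .
\]
\end{lemma}

\begin{proposition}[Bounded crossing]\label{prop:cross}
Fix an integer $K\ge500$ and put $s=K^5$. For each index $i\in S\subseteq[m]$, suppose we are given at most $|\B|$ parallel affine hyperplanes, with unit normal $a_i$ and mutual distances at least $c$, and a list $N(i)\subseteq S\setminus\{i\}$ of size at most $L^{3s}$. Let $G\sim\mathcal N(0,I_d)$, and assume that $S_0\subseteq S$ satisfies:
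\begin{enumerate}
\item[(i)] $\sin\angle(a_i,a_j)\ge L^{-13}$ for distinct $i,j\in S_0$;
\item[(ii)] with probability $1-o(1)$, some hyperplane with index in $S_0$ is within $\ell=e^{-L^{1/4}}$ of $G$;
\item[(iii)] with probability $1-o(1)$, no hyperplane with index outside $S_0$ is within $L^{-3}$ of $G$.
\end{enumerate}
Then there is a coupling in which $G$ and $\widetilde G$ are conditionally i.i.d.\ given some $\sigma$-field, and the following holds with probability at least $1-C/K-o(1)$. The hyperplanes separating $G$ from $\widetilde G$ have distinct indices, and the set $P$ of these indices satisfies
\[
 1\le|P|\le s,\qquad P\cap N(i)=\emptyset\quad\text{for all }i\in P .
\]
\end{proposition}

\begin{proof}
Let $G=B_1$ for a Brownian motion $(B_t)$. Put $Y_\tau=B_{1-\tau^2}$, and let $\F_\tau$ be the history up to time $1-\tau^2$. Let $\mathcal H$ be the set of hyperplanes with index in $S_0$, and let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density. The \emph{local density}
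\[
 \lambda(\tau)=\sum_{H\in\mathcal H}\varphi_\tau\bigl(\dist(Y_\tau,H)\bigr)
\]
is a martingale as $\tau$ decreases. Set $\tau_j=L^{-100j}$, $\lambda_j=\lambda(\tau_j)$ and $J=\lceil\log_2L\rceil$. Note that $\tau_{J+1}=e^{-O(\log^2L)}=\ell^{o(1)}$.

We shall use the following count several times. Let $j\in\{J,J+1\}$ and $0\le w,z\le\tau_j/L^2$. If, given $\F_{\tau_j}$, a vector $Y$ has law $\mathcal N(Y_{\tau_j},(\tau_j^2-z^2)I)$, then
\begin{equation}\label{eq:window}
 \E\bigl[\#\{H\in\mathcal H:\dist(Y,H)\le w\}\mid\F_{\tau_j}\bigr]=(2+o(1))\,w\lambda_j+o(1).
\end{equation}
Indeed, let $x=\dist(Y_{\tau_j},H)$. If $x\le L\tau_j$, the density of the signed distance from $Y$ to $H$ is $(1+O(1/L))\varphi_{\tau_j}(x)$ throughout $[-w,w]$. Every other hyperplane contributes $O(e^{-L^2/3})$ to both sides.

\medskip\noindent\emph{Step 1: the local density is large.}
Apply \eqref{eq:window} with $Y=G$ and $w=\ell$. On $\{\lambda_j<\ell^{-1/2}\}$, the event in (ii) has conditional probability $o(1)$. Hence $\lambda_J,\lambda_{J+1}\ge\ell^{-1/2}$ with probability $1-o(1)$.

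\medskip\noindent\emph{Step 2: the local density is stable.}
Let $W=\tau_{J+1}\lambda_{J+1}$ and $W_j=\E[W\mid\F_{\tau_j}]=\tau_{J+1}\lambda_j$. After grouping parallel hyperplanes, $W$ is a sum of $[0,1]$-valued ridge functions of $Y_{\tau_{J+1}}$. For each $0\le j<J$, apply Lemma~\ref{lem:ridge} given $\F_{\tau_j}$, with $X_1=Y_{\tau_{j+1}}$, $X_2=Y_{\tau_{J+1}}-X_1$ and $t=L$. Outside an event of probability $O(J/L)=o(1)$,
\[
 W_{j+1}\le2W+2L\sqrt{W_j}\le\max\bigl\{4W,\,4L\sqrt{W_j}\bigr\}\qquad(0\le j<J).
\]
By Step 1 we may also assume $W\ge4L^2$. Then $x_j=W_j/(4W)$ satisfies $x_{j+1}\le\max\{1,\sqrt{x_j}\}$ and $x_0\le m$. Thus $x_J\le m^{2^{-J}}\le e$, and with probability $1-o(1)$,
\begin{equation}\label{eq:stable}
 \lambda_{J+1}\ge\lambda_J/11 .
\end{equation}

\noindent\emph{Step 3: the coupling.}
Choose the step size
\[
 \beta=\frac{K^4}{\max\{\lambda_J,\ell^{-1/2}\}} .
\]
It is $\F_{\tau_J}$-measurable, and $\beta\le K^4\ell^{1/2}\le\tau_{J+1}/L^3$. We always have $\beta\lambda_J\le K^4$, with equality with probability $1-o(1)$. Write $G=Y_\beta+\beta\xi$, where $\xi$ is standard Gaussian and independent of $\F_\beta$. Let $\widetilde G=Y_\beta+\beta\widetilde\xi$ for a fresh standard Gaussian $\widetilde\xi$. Given $\F_\beta$, these two vectors are i.i.d.

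They equal $\overline G\pm\beta h$, where $\overline G$ is their midpoint and $h=(\xi-\widetilde\xi)/2\sim\mathcal N(0,I/2)$ is independent of $(\F_\beta,\overline G)$. A hyperplane $H$ of index $i$ separates them exactly when
\begin{equation}\label{eq:crossing}
 \dist(\overline G,H)<\beta|\ip{a_i}{h}| .
\end{equation}
With probability $1-o(1)$ we have $\max_i|\ip{a_i}{h}|\le L$ and the event in (iii) holds. In that case the separating hyperplanes lie in $\mathcal H$, have distinct indices, and are within $\beta L$ of $\overline G$.

\medskip\noindent\emph{Step 4: at least one crossing.}
Let $W'$ count the hyperplanes of $\mathcal H$ within $\beta/K$ of $\overline G$. It is a sum of $\{0,1\}$-valued ridge functions. By \eqref{eq:window}, $\E[W'\mid\F_{\tau_J}]\le3K^3$. By \eqref{eq:window} and \eqref{eq:stable}, $\E[W'\mid\F_{\tau_{J+1}}]\ge K^3/6$ with probability $1-o(1)$. Apply Lemma~\ref{lem:ridge} given $\F_{\tau_J}$, with $X_1=Y_{\tau_{J+1}}$, $X_2=\overline G-X_1$ and $t=K$. Except with probability $13/K^2+o(1)$,
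\[
 W'\ge K^3/12-K\sqrt{3K^3}>0 .
\]
On this event, let $i$ be the index of a hyperplane of $\mathcal H$ nearest to $\overline G$. That hyperplane satisfies \eqref{eq:crossing} unless $|\ip{a_i}{h}|\le1/K$, which has conditional probability at most $C/K$.

\medskip\noindent\emph{Step 5: at most $s$ crossings.}
Given $\F_\beta$, a hyperplane at distance $x$ from $Y_\beta$ separates the two vectors with probability at most $2\Pb(\zeta>x/\beta)\le\sqrt{2\pi}\,\beta\varphi_\beta(x)$. By the martingale property, the expected number of separating hyperplanes in $\mathcal H$ is at most $\sqrt{2\pi}\,\E[\beta\lambda_J]\le3K^4$. It exceeds $s$ with probability at most $3/K$.

\medskip\noindent\emph{Step 6: no listed pair.}
Let $i,j\in S_0$ be distinct. Given $\F_{\tau_J}$ and $\ip{a_i}{\overline G}$, the variable $\ip{a_j}{\overline G}$ is Gaussian with standard deviation at least $\tau_JL^{-13}/2$. Consider the pairs of hyperplanes of $\mathcal H$ that have indices $i$ and $j\in N(i)$ and are both within $\beta L$ of $\overline G$. By \eqref{eq:window}, their expected number given $\F_{\tau_J}$ is at most
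\[
 (3K^4L+1)\cdot L^{3s}\cdot\frac{C\beta L^{14}}{\tau_J}\le\ell^{1/2-o(1)}=o(1).
\]
A union bound over Steps 3--6 finishes the proof.
\end{proof}

\subsection{Locating the Dense Region}

The Sudakov--Fernique inequality says that the Gaussian projection of a $1$-separated set $T$ reaches out to about $\pm\sqrt{\log|T|}$. We need the projection to fill this interval very finely. The proof is in Appendix~\ref{app:fill}.

\begin{lemma}[Projections fill an interval]\label{lem:fill}
Fix $A\ge1$ and $\eps\in(0,1)$. Let $(w_i)_{i\in T}$ satisfy $\|w_i\|\le A$, $\|w_i-w_j\|\ge1$ for $i\ne j$, and $\log|T|\ge L^{3/4}$. Let $|t|\le(1-\eps)\sqrt{\log|T|}$ and $|t_i-t|\le A$ for all $i$. Then, for $G\sim\mathcal N(0,I_d)$ and uniformly over these choices,
\[
 \Pb\Bigl(\min_{i\in T}|\ip{w_i}{G}-t_i|\le e^{-L^{1/3}}\Bigr)=1-o(1).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
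Fix $\eps\in(0,1/6]$ and an integer $K\ge500$, and put $s=K^5$ and $A=1/\eps$. We may assume $\esc(V)\le\psi(\gamma\sqrt L)$. Enlarging $V$ can only decrease $\esc(V)$, so we replace $V$ by the subspace of Lemma~\ref{lem:regular} and write $S=S(V)$.

\medskip\noindent\emph{Choosing a cluster.}
Let $N_j$ be the largest size of a subset of $S$ that has pairwise distances at least $A^j\gamma$ and lies in an open ball of radius $A^{j+1}\gamma$ around a data point. The part of $S$ in any such ball is covered by $N_j$ open balls of radius $A^j\gamma$ around data points, and an open ball of radius $\gamma$ around a data point contains no other. Letting $j\ge0$ range over the $O(\log L)$ values with $A^j\le2L^2$, Lemma~\ref{lem:regular}(a) gives
\[
 \sum_j\log N_j\ge\log\frac{m}{2L^3}=(1-o(1))L .
\]
Since $(1-\eps)\sum_{j\ge0}A^{-2j}=1/(1+\eps)<1$, some $j$ in this range has $\log N_j\ge L^{4/5}+(1-\eps)A^{-2j}L$. Put $\vartheta=A^j\gamma\in[\gamma,2L^2\gamma]$, and take a set attaining $N_j$.

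Let $u_0$ be the center of its ball, with the sign chosen so that at least half of the set satisfies $\|u_i-u_0\|\le A\vartheta$. On this half, $c_i:=\ip{u_i}{u_0}\in[1-A\vartheta,1]$. Keep a constant fraction $T$ on which the $c_i$ lie in an interval of length $\eps\vartheta$. Then
\begin{equation}\label{eq:T}
 \log|T|\ge L^{3/4},\qquad\vartheta^2\log|T|\ge(1-\eps)\gamma^2L .
\end{equation}
The projections of the $u_i$, $i\in T$, onto $u_0^\perp$ have pairwise distances at least $\kappa=(1-\eps)\vartheta$.

\medskip\noindent\emph{Rescaling.}
Let $\Sigma=I-(1-\gamma)u_0u_0^\top$, and write
\[
 g=yu_0+\Sigma G,\qquad y\sim\mathcal N(0,1-\gamma^2),\quad G\sim\mathcal N(0,I_d)\ \text{independent}.
\]
Condition on any $y$ with $|y-b|\le(1-3\eps)\gamma\sqrt L$ for some $b\in\B$. In particular $|y|=O(1)$, and all estimates below are uniform in $y$. In the variable $G$, the hyperplanes of index $i$ have normal $a_i=\Sigma u_i/\|\Sigma u_i\|$. Since $\gamma\le\|\Sigma u_i\|\le1$, their mutual distances are at least $c$. We check the hypotheses of Proposition~\ref{prop:cross} for
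\[
 S_0=\{i\in S:\Delta(u_i,u_0)\le L^6\gamma\}\supseteq T .
\]

(i) For $i\in S_0$ we have $\|\Sigma u_i\|\le2L^6\gamma$. The map $\Sigma$ multiplies two-dimensional areas by at least $\gamma$. Hence
\[
 \sin\angle(a_i,a_j)\ge\frac{\gamma\sin\theta_{ij}}{4L^{12}\gamma^2}\ge L^{-13}.
\]

(ii) For $i\in T$, the hyperplane $H_{i,b}$ is given by $\ip{w_i}{G}=t_i$, where $w_i=\Sigma u_i/\kappa$ and $t_i=(b-c_iy)/\kappa$. The $w_i$ are $1$-separated and $1/(2L^2)\le\|w_i\|=O(1)$. With $t=(b-y)/\kappa$ we have $|t_i-t|=O(1)$, and \eqref{eq:T} gives
\[
 |t|\le\frac{1-3\eps}{(1-\eps)^{3/2}}\sqrt{\log|T|}\le(1-\eps)\sqrt{\log|T|}.
\]
By Lemma~\ref{lem:fill}, with probability $1-o(1)$ one of these hyperplanes is within $2L^2e^{-L^{1/3}}\le\ell$ of $G$.

(iii) Let $i\in S\setminus S_0$. Let $u$ be the center of a covering ball from Lemma~\ref{lem:regular}(a), with its sign chosen so that $\|u_i-u\|\le2L^2\gamma$. Then $\|\Sigma u\|\ge\sin\angle(u,u_0)\ge L^6\gamma/2$ and $\|\Sigma u_i\|\le2\|\Sigma u\|$. There are at most $2L^2$ signed centers, and $\ip ug$ has conditional standard deviation $\|\Sigma u\|$. Union bounds show that, with probability $1-o(1)$, all such $i$ satisfy
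\[
 \dist(\ip ug,\B)\ge L^{-5/2}\|\Sigma u\|,\qquad|\ip{u_i-u}{g}|\le L^3\gamma\le2L^{-3}\|\Sigma u\| .
\]
The distance from $G$ to the hyperplanes of index $i$ is then $\dist(\ip{u_i}{g},\B)/\|\Sigma u_i\|>L^{-3}$.

\medskip\noindent\emph{Conclusion.}
Let $\mathcal A$ be the set of values of $G$ for which $g$ lies in a null chamber. On the event of Proposition~\ref{prop:cross}, $G$ and $\widetilde G$ cannot both lie in $\mathcal A$. Otherwise Observation~\ref{obs:null} and Lemma~\ref{lem:regular}(b) would force $P$ to meet $N(i)$ for every $i\in P$. Conditional independence and Jensen's inequality give
\[
 \Pb(G\in\mathcal A)^2\le\Pb(G\in\mathcal A,\ \widetilde G\in\mathcal A)\le C/K+o(1).
\]
On bounded sets, the density of $y$ is $1+o(1)$ times the standard Gaussian density. Integrating over $y$,
\[
 \esc(V)\ge\bigl(1-\sqrt{C/K}-o(1)\bigr)\,\psi\bigl((1-3\eps)\gamma\sqrt L\bigr).
\]
By \eqref{eq:psi}, the claim follows on taking $\eps$ small and $K$ large.
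\end{proof}

\subsection{The Width Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Fix a small $\eps>0$ and choose $M$ with $\psi(M)\ge1-\eps$. Set $\gamma=\min\{2\sin(\theta/2),M/\sqrt L\}$. If the first term is the minimum, then $\gamma=(1-o(1))\theta$. So in either case $\psi(\gamma\sqrt L)\ge(1-\eps)p$ for large $m$.

By Proposition~\ref{prop:escape} and Lemma~\ref{lem:facets}, we can apply Observation~\ref{obs:wait} with $p_r=(1-\eps)^2p$ for $r\ge m/L$ and $p_r=c\theta$ for $r<m/L$. By \eqref{eq:psi}, $c\theta\le p\le C\theta\sqrt L$. Therefore $\min_rp_r\ge c\theta$ and
\[
 \sum_{r=1}^m\frac1{p_r}\le\frac m{(1-\eps)^2p}+\frac{Cm}{L\theta}\le\bigl((1-\eps)^{-2}+o(1)\bigr)\frac mp .
\]
It remains to choose $\eps$ with $(1-\eps)^{-3}<1+\eta$.

\medskip\noindent\emph{Lower bound.} If $p>1-\eta$, then $n<m$ and orthonormal data will do. Otherwise $\theta\sqrt L=O(1)$. Choose unit vectors $w_1,\dots,w_m\in\R^{\lceil L^2\rceil}$ with $|\ip{w_i}{w_j}|\le3/\sqrt L$ for $i\ne j$. Normalized random sign vectors have this property with high probability. Put
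\[
 u_i=(\cos\alpha,\ w_i\sin\alpha),\qquad\sin^2\alpha=\frac{\theta^2}{2(1-3/\sqrt L)},\qquad 0<\alpha<\pi/2 .
\]
For large $m$ we have $0\le\ip{u_i}{u_j}\le1-\theta^2/2\le\cos\theta$, so Assumption~\ref{as:sep} holds.

Say that $g=(\zeta,g')$ \emph{cuts} the data if the numbers $\ip{u_i}{g}$ do not all lie in one component of $\R\setminus\B$. Cutting requires $\dist(\zeta\cos\alpha,\B)\le\Xi\sin\alpha$, where $\Xi=\max_i|\ip{w_i}{g'}|$. The density of $\zeta\cos\alpha$ is at most $1/\cos\alpha$ times that of $\zeta$, and $\E(\Xi-\sqrt{2L})_+\le C$ by a union bound. Since $\psi$ is Lipschitz, the cutting probability is at most
\[
 \frac{\E\,\psi(\Xi\sin\alpha)}{\cos\alpha}\le\frac{\psi(\sqrt{2L}\sin\alpha)+C\sin\alpha}{\cos\alpha}=(1+o(1))p ,
\]
where we used \eqref{eq:psi} and $\theta=o(p)$.

Let $q$ bound the degrees of the pieces. A column that does not cut lists the values at $u_1,\dots,u_m$ of a polynomial of degree at most $q$ in $d=\lceil L^2\rceil+1$ variables. All such columns lie in one subspace of dimension at most $(d+1)^q=o(m)$. Full rank therefore needs $(1-o(1))m$ cutting columns. Their number is binomial with mean at most $(1-\eta+o(1))m$, and Bernstein's inequality completes the proof.
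\end{proof}

\begin{remark}
Unlike \eqref{eq:brs}, Theorem~\ref{thm:main} is asymptotic, and our proof gives a very large $m_0$. For every $m$, Lemma~\ref{lem:facets} and Observation~\ref{obs:wait} still give width $C(m+\log(1/\delta))/\theta$ under Assumption~\ref{as:act}. We make no claim about the smallest singular value at the threshold.
\end{remark}

\section{Instance-Wise Rank Lifting}\label{sec:instance}

In this section $\sigma$ is homogeneous of degree $q$. Thus $\B=\{0\}$ and the constants $c,C$ are universal. Define the nullity of $S\subseteq[m]$ and the parameter $\Lambda$ by
\[
 \nu(S)=|S|-\dim\Span\{u_i^{\otimes q}:i\in S\},\qquad\Lambda=\max_{|S|\ge2}\frac{\nu(S)}{\diam S},
\]
where $u^{\otimes0}=1$ and $\diam S=\max_{i,j\in S}\Delta_{ij}$.

\begin{theorem}[Instance-wise rank lifting]\label{thm:instance}
Let $u_1,\dots,u_m$ be pairwise nonparallel unit vectors, with $m\ge2$.
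\begin{enumerate}
\item If $\delta\in(0,1)$ and $n\ge C\bigl(m+(1+\Lambda\log^2m)\log(m/\delta)\bigr)$, then $\Pb(\rank\sigma(UR)=m)\ge1-\delta$.
\item Suppose that $\theta_{ij}\le2\pi/3$ for all $i,j$, or that $c_+=-c_-$. If $n<\max\{m,c\Lambda/\sqrt{\log m}\}$, then $\Pb(\rank\sigma(UR)=m)\le1/2$.
\end{enumerate}
\end{theorem}

The angle condition holds for all entrywise nonnegative data. For the sign and the absolute value we have $c_+=-c_-$, so no condition is needed.

\begin{lemma}[Escape along a great circle]\label{lem:circle}
Let $\overline M=1+C\Lambda L^2$. If $\codim V=r\ge1$, then $\esc(V)\ge\frac1{4\pi}\min\{1,r/\overline M\}$.
\end{lemma}

\begin{proof}
For each $i$, scan the indices $j$ in order of increasing $\Delta_{ij}$, starting with $i$. Discard $j$ if $u_j^{\otimes q}$ is spanned by the earlier tensors, and let $D_i$ be the set of discarded indices. The retained tensors are independent, so
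\begin{equation}\label{eq:greedy}
 \nu(P)\le|P\cap D_i|\qquad\text{for all }P\subseteq[m].
\end{equation}
If $j$ is the $k$-th discarded index, the indices scanned up to $j$ have nullity $k$ and diameter at most $2\Delta_{ij}$. Hence $1/\Delta_{ij}\le2\Lambda/k$.

Let $g_t=g\cos t+h\sin t$ for $t\in\R/2\pi\mathbb Z$, with $g,h$ independent standard Gaussian vectors. Almost surely, each hyperplane $u_i^\perp$ is crossed at exactly two times, which differ by $\pi$. Let $\alpha_{ij}$ be the least distance between a crossing time of $i$ and one of $j$. It equals the angle between the lines spanned by $z_i=(\ip{u_i}{g},\ip{u_i}{h})$ and $z_j$.

Given $z_i$, the component of $z_j$ orthogonal to $z_i$ is $\mathcal N(0,\sin^2\theta_{ij})$ and is independent of the parallel component. The parallel component has expected absolute value at most $\sqrt2$. Thus $\Pb(\alpha_{ij}\le x)\le Cx/\Delta_{ij}$ for all $x>0$, and the $k$-th discarded index satisfies $\Pb(1/\alpha_{ij}>y)\le C\Lambda/(ky)$. Put
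\[
 M_i=\sum_{j\in D_i}1/\alpha_{ij}.
\]
With probability at least $3/4$, no term exceeds a suitable constant multiple of $\Lambda L$. Truncated at that level, the $k$-th term has mean at most $C\Lambda L/k$. Markov's inequality now gives $\Pb(M_i\le\overline M)\ge1/2$.

Fix $I\subseteq[m]$ such that $(v_i)_{i\in I}$ is a basis of $\R^m/V$, and let $I'=\{i\in I:M_i\le\overline M\}$. Then $\E|I'|\ge r/2$. Let $E$ be the set of times at which $g_t$ is not in a null chamber. Its length satisfies $\E|E|=2\pi\esc(V)$.

Suppose $|E|<\pi$. Then $E$ is a finite disjoint union of closed arcs, each shorter than $\pi$ and flanked by null chambers, and it contains all crossing times of the arrangement of $V$. Consider one arc, of length $a$, and let $P\subseteq S(V)$ be the set of indices crossed in it. Each is crossed once, so subtracting the formulas of the two flanking chambers gives
\[
 \sum_{j\in P}\pm\,v_j\otimes u_j^{\otimes q}=0 .
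\]
By Sylvester's rank inequality, $\dim\Span\{v_j:j\in P\}\le\nu(P)$. If $P$ contains some $i\in I'$, then $\alpha_{ij}\le a$ for all $j\in P$, and \eqref{eq:greedy} yields
\[
 |P\cap I'|\le\nu(P)\le|P\cap D_i|\le aM_i\le a\overline M .
\]
Summing over the arcs gives $|I'|\le\overline M|E|$. In all cases, therefore,
\[
 |E|\ge\min\{\pi,|I'|/\overline M\}\ge\frac{|I'|}{r}\min\{1,r/\overline M\}.
\]
Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Part 1 follows from Lemma~\ref{lem:circle} and Observation~\ref{obs:wait} with $\eps=1/2$.

For part 2, let $S$ attain $\Lambda$ and put $D=\diam S$. If $\Lambda\le m$, the claim follows from $\rank\sigma(UR)\le n$. So assume $\Lambda>m$, which forces $D<1$. Fix a point $u_0$ of $S$ and signs $s_i$ with $\|s_iu_i-u_0\|\le D$ for $i\in S$. Under the angle condition, all $s_i$ equal $1$.

Say that $g$ cuts $S$ if the numbers $s_i\ip{u_i}{g}$, $i\in S$, do not all have the same sign. Under either hypothesis, a column that does not cut restricts on $S$ to a multiple of $(s_i\ip{u_i}{g}^q)_{i\in S}$. These vectors span a space of dimension $|S|-\nu(S)$, so full rank needs at least $\nu(S)$ cutting columns.

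Let $w_i$ be the projection of $s_iu_i$ onto $u_0^\perp$. Since $\ip{s_iu_i}{u_0}\ge1/2$, cutting requires $|\ip{u_0}{g}|\le2\max_i|\ip{w_i}{g}|$. The two sides are independent and $\|w_i\|\le D$, so this has probability at most $CD\sqrt L$. By Markov's inequality, full rank has probability at most $CnD\sqrt L/\nu(S)=Cn\sqrt L/\Lambda$.
\end{proof}

\bigskip
{\noindent\LARGE\bfseries Appendix}
\appendix

\section{Omitted Content from Sections \ref{sec:setup} and \ref{sec:worst}}

\subsection{Waiting Times}\label{app:wait}

\begin{proof}[Proof of Observation~\ref{obs:wait}]
Reveal the columns one at a time. The number needed to reach full rank is stochastically dominated by $\sum_rT_r$, where the $T_r$ are independent geometric variables with means $1/p_r$. Following \cite{Jan18}, take $t=\eps\min_rp_r$. Then
\[
 \E e^{tT_r}=\frac{p_r}{e^{-t}-1+p_r}\le\frac1{1-t/p_r}\le\exp\Bigl(\frac{t}{(1-\eps)p_r}\Bigr).
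\]
Markov's inequality applied to $\exp(t\sum_rT_r)$ gives the claim.
\end{proof}

\subsection{Ridge Sums after Conditioning}\label{app:ridge}

We use two results of Kelley and Meka. Let $\xi_1,\xi_2$ be independent standard Gaussian vectors, and let $\|\nabla^kf\|$ be the Frobenius norm of the tensor of $k$-th derivatives. By \cite[Lemma 1.6]{KM22}, a polynomial $f$ of degree at most $N$ satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:km1}
 \|\nabla^kf(\xi_1)\|\le\frac{CN^3}{\delta}\|\nabla^{k-1}f(\xi_1)\|\qquad\text{for all }1\le k\le N,
\end{equation}
where $C$ is universal. Next, let $Q$ be a polynomial, let $0<\mu<1$, let $\xi=\sqrt{1-\mu}\,\xi_1+\sqrt\mu\,\xi_2$, and define $\overline Q(\xi_1)=\E[Q(\xi)\mid\xi_1]$. The Hermite expansion in \cite[Lemma 2.3]{KM22} gives
\begin{equation}\label{eq:km2}
 \Var(Q(\xi)\mid\xi_1)=\sum_{k\ge1}\frac1{k!}\Bigl(\frac\mu{1-\mu}\Bigr)^k\|\nabla^k\overline Q(\xi_1)\|^2 .
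\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Absorbing the mean and the scale into the $f_i$, we may write $W=\sum_if_i(\ip{a_i}{\xi})$ with $\xi$ as above and $\mu\le L^{-200}$. Expand $f_i=\sum_k\widehat f_{ik}h_k$ in orthonormal Hermite polynomials. Split $W=Q+Z$, where $Q$ collects the terms of degree at most $N=\lceil L^{28}\rceil$.

Recall that $\E[h_k(\ip{a_i}{\xi})h_l(\ip{a_j}{\xi})]$ equals $\ip{a_i}{a_j}^k$ if $k=l$ and vanishes otherwise. For $i\ne j$ and $k>N$, we have $|\ip{a_i}{a_j}|^k\le(1-L^{-26})^{N/2}\le1/m$. Hence
\[
 \E Z^2=\sum_{k>N}\sum_{i,j}\widehat f_{ik}\widehat f_{jk}\ip{a_i}{a_j}^k\le2\sum_{i,k}\widehat f_{ik}^{\,2}\le2\,\E W,
\]
where the last step uses $f_i^2\le f_i$.

Apply \eqref{eq:km1} to $\overline Q$ with $\delta=1/L$ and substitute into \eqref{eq:km2}. With probability at least $1-1/L$, we get $\Var(Q\mid\xi_1)\le CL^{-30}\overline Q^2$. By Chebyshev's inequality, $|Q-\overline Q|\le|\overline Q|/2$ with probability at least $1-2/L$. On this event, writing $\overline Z=\E[Z\mid\xi_1]$,
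\[
 W\ge\tfrac12\E[W\mid\xi_1]-|Z|-\tfrac32|\overline Z| .
\]
Finally, $\E(|Z|+\frac32|\overline Z|)^2\le\frac{25}4\E Z^2\le13\,\E W$, and Markov's inequality concludes the proof.
\end{proof}

\subsection{Projections Fill an Interval}\label{app:fill}

The Sudakov--Fernique inequality \cite[Section 7.2]{Ver18} states that centered Gaussian vectors with $\E(X_i-X_j)^2\ge\E(Y_i-Y_j)^2$ for all $i,j$ satisfy $\E\max_iX_i\ge\E\max_iY_i$.

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
Fix a large number $\Gamma$ and a large integer $r$. By adding zero coordinates we may assume $d\ge r$. Write $G=\sqrt{1-\eps}\,G_0+\sqrt\eps\,G_1$ with $G_0,G_1$ independent standard Gaussian vectors.

\medskip\noindent\emph{Many points land within a constant of $t$.}
Take $k=\lceil e^{\sqrt L}\rceil$ disjoint blocks of $T$, each of size $\lfloor|T|/k\rfloor$. For one block, let $\omega=\E\max_i\ip{w_i}{G_0}$. Comparison with independent $\mathcal N(0,1/2)$ variables gives $\omega\ge(1-o(1))\sqrt{\log|T|}$. So $\alpha=t/(\omega\sqrt{1-\eps})$ lies in $[-1,1]$.

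Write $G_0=\alpha G'+\sqrt{1-\alpha^2}\,G''$ with independent standard Gaussian $G',G''$, and let $i^*$ maximize $\ip{w_i}{G'}$ over the block. By the Gaussian Poincar\'e inequality, this maximum has variance at most $A^2$. Therefore
\[
 \E\bigl(\sqrt{1-\eps}\,\ip{w_{i^*}}{G_0}-t\bigr)^2\le\alpha^2A^2+(1-\alpha^2)A^2=A^2 .
\]
Each block thus meets
\[
 T_0=\bigl\{i\in T:|\sqrt{1-\eps}\,\ip{w_i}{G_0}-t|\le\Gamma\bigr\}
\]
with probability at least $1-A^2/\Gamma^2$. By Markov's inequality, $k_0:=|T_0|\ge k/2$ with probability at least $1-2A^2/\Gamma^2$. Condition on such a $G_0$.

\medskip\noindent\emph{Removing the main correlations.}
The matrix $k_0^{-1}\sum_{i\in T_0}w_iw_i^\top$ has trace at most $A^2$. Let $E$ be the span of its top $r$ eigenvectors, and let $w_i'$ be the projection of $w_i$ onto $E^\perp$. The remaining eigenvalues are at most $A^2/r$, so
\begin{equation}\label{eq:decor}
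 \frac1{k_0^2}\sum_{i,j\in T_0}\ip{w_i'}{w_j'}^2\le\frac{A^4}r .
\end{equation}
Only $O(1)$ of the $w_j$ lie within $1/4$ of any given subspace of dimension at most $r+1$, because their projections onto it are $1/2$-separated and have norm at most $A$. Hence $\|w_i'\|\ge1/4$ for all but $O(1)$ indices $i$. Likewise, for each $i$, we have $\dist(w_j',\R w_i')\ge1/4$ for all but $O(1)$ indices $j$. Call a pair $(i,j)$ \emph{exceptional} if this last inequality fails.

Let $\Pi$ be the projection onto $E$. By Markov's inequality, with probability at least $1-2A^2/\Gamma^2$ the set
\[
 T_1=\bigl\{i\in T_0:|\ip{w_i}{\Pi G_1}|\le\Gamma,\ \|w_i'\|\ge1/4\bigr\}
\]
has at least $k_0/3$ elements. Condition on such a $\Pi G_1$.

\medskip\noindent\emph{Second moment.}
The variables $X_i=\ip{w_i}{G}-t_i$, $i\in T_1$, are now jointly Gaussian. Their means are at most $2\Gamma+A$ in absolute value, and their covariances are $\eps\ip{w_i'}{w_j'}$. Put $\ell_1=e^{-L^{1/3}}$, and let $N$ count the $i\in T_1$ with $|X_i|\le\ell_1$. Then $\E N\ge c_1\ell_1k_0$, where $c_1>0$ depends only on $A,\eps,\Gamma$.

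For a pair that is not exceptional, the covariance matrix of $(X_i,X_j)$ has determinant at least $\eps^2/256$ and trace at most $2\eps A^2$. These bounds persist as its off-diagonal entry shrinks to zero. Along this path, the derivative of the bivariate density with respect to that entry is uniformly bounded in terms of $A$ and $\eps$. So the two indicators have covariance at most $C_1\ell_1^2|\ip{w_i'}{w_j'}|$, with $C_1=C_1(A,\eps)$. The $O(k_0)$ exceptional pairs, which include the diagonal, contribute $O(\ell_1)$ each. By \eqref{eq:decor} and the Cauchy--Schwarz inequality,
\[
 \Pb(N=0)\le\frac{\Var N}{(\E N)^2}\le\frac{C_1A^2}{c_1^2\sqrt r}+O\Bigl(\frac1{\ell_1k_0}\Bigr).
\]
Since $\ell_1k_0\to\infty$, the total failure probability is at most $4A^2/\Gamma^2+C_1A^2/(c_1^2\sqrt r)+o(1)$. Choosing first $\Gamma$ and then $r$ large makes the first two terms arbitrarily small.
\end{proof}

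\end{document}
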